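\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{H\hspace{-3pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\Mt}{\mathtt{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\cB}{\overline{\operatorname{B}}}

\title{On the convergence of stochastic gradient descent\\ with Plug \& Play priors: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug \& Play stochastic gradient descent (PnP-SGD) searches for modes of a posterior density whose prior is accessible only through a denoiser. Laumont, De Bortoli, Almansa, Delon, Durmus and Pereyra showed that its bounded trajectories approach the stationary points of a smoothed posterior, up to a power of the error of the denoiser. Their proof reduces the question to a theorem of Tadi\'c and Doucet on biased stochastic gradient methods. We give a direct proof of about one page, which replaces both the reduction and the theorem behind it. The dynamics are handled by a single inequality between consecutive iterates, valid for every continuously differentiable objective. The two classical {\L}ojasiewicz inequalities then supply the exponent. Examples show that the few qualifications we attach to the original statement are necessary.
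\end{abstract}

\section{Introduction}

Consider the recovery of an image $x\in\R^d$ from data $y$, given a likelihood $p(y|x)$ and a prior probability density $p(x)$. Maximum-a-posteriori (MAP) estimation looks for a maximiser of their product. For natural images the prior is unknown, but one can train a denoiser on samples from it.

\paragraph{Plug \& Play priors.}
Let $G_\eps$ be the density of $\mathcal N(0,\eps\operatorname{Id})$. The smoothed prior and the minimum mean square error denoiser are
\[
p_\eps(x)=\int_{\R^d}G_\eps(x-u)p(u)\,\mathrm du,\qquad
D^\star_\eps(x)=\frac{1}{p_\eps(x)}\int_{\R^d}u\,G_\eps(x-u)p(u)\,\mathrm du .
\]
Given an approximation $D_\eps$ of $D^\star_\eps$, a weight $\alpha>0$ and step-sizes $\delta_k\geq0$, PnP-SGD is the recursion
\begin{equation}\label{eq:sgd}
X_{k+1}=X_k+\delta_k\big(b_\eps(X_k)+Z_{k+1}\big),\qquad
b_\eps(x)=\nabla\log p(y|x)+\frac{\alpha}{\eps}\big(D_\eps(x)-x\big),
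\end{equation}
where the $Z_k$ are independent standard Gaussian vectors. The objective attached to it, and its sets of stationary points, are
\begin{equation}\label{eq:f}
f(x)=-\log p(y|x)-\alpha\log p_\eps(x),\qquad
\sS_\eps=\{x:\nabla f(x)=0\},\qquad \sS_{\eps,\sK}=\sS_\eps\cap\sK .
\end{equation}
For $\alpha=1$, $f$ is the negative logarithm of the smoothed posterior $p_\eps(x|y)\propto p(y|x)p_\eps(x)$, up to a constant.

\paragraph{The convergence theorem.}
The main result of Laumont et al.\ \cite[Proposition~3]{laumont} concerns trajectories that eventually stay in a compact set $\sK\subset\cB(0,R)$. If $\|D_\eps-D_\eps^\star\|\leq\Mt(R)$ on this closed ball, they satisfy
\[
\limsup_{k\to\infty}d(X_k,\sS_{\eps,\sK})\leq C\,\Mt(R)^r
\]
for some $C\geq0$ and $r\in(0,1)$. The proof in \cite{laumont} checks that the objective is analytic and leaves the whole study of the iterates to \cite[Theorem~2.1]{tadic}.

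Three points are implicit in \cite{laumont}, and the statement is false without them: the bound holds almost surely, the set $\sS_{\eps,\sK}$ must be nonempty, and the objective must carry the weight $\alpha$ as in \eqref{eq:f}.

\paragraph{Contributions.}
We prove this theorem without using any convergence result from stochastic approximation. The core is a deterministic estimate. If the bias of a bounded gradient recursion is at most $t$, and $\sN$ is the part of $\sK$ where $\|\nabla f\|\leq 2t$, then
\[
\limsup_{k\to\infty}d(x_k,\sN)\leq \Leb(f(\sN))/t ,
\]
where $\Leb$ is Lebesgue measure on $\R$. Its proof uses the mean value theorem and a telescoping sum. We also settle the dependence of the constants, which \cite{laumont} does not spell out. For the distance to $\sS_\eps$, they are always independent of the denoiser. The same is true for the distance to $\sS_{\eps,\sK}$ when $\sK$ is subanalytic, for instance a ball or a box. For a general compact set, the model and $\sK$ alone cannot determine them.

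Section~\ref{sec:survey} reviews earlier proofs and the ideas taken from them. Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:examples}, on which the proof does not depend, gives the examples.

\section{A survey of convergence proofs for biased gradient methods}\label{sec:survey}

\paragraph{Proofs by blocks of iterations.}
Tadi\'c and Doucet \cite[Theorem~2.1(iii) and Section~8]{tadic} treat analytic objectives. They group the iterations into blocks of prescribed total step length and estimate the evolution over each block. From this they bound the oscillation of $f(X_k)$, the upper limit of $\|\nabla f(X_k)\|$, and finally the distance to the stationary set. We take from them the Lebesgue measure of the nearly critical values as the relevant quantity, and we use the same two {\L}ojasiewicz inequalities.

\paragraph{Proofs in continuous time.}
Bolte, Le, Moulines and Pauwels \cite{bolte} obtain a power bound for deterministic inexact subgradient methods on semialgebraic functions, which may be nonsmooth. Their Lemmas~4 and~6 are the closest antecedent of our argument. Along a solution of a differential inclusion, they show that the limiting values of $f$ are nearly critical, and they bound the time needed to reach a point with small gradient. They return to the algorithm through interpolated curves and invariant sets. Differential inclusions also underlie \cite{ramaswamy}.

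\paragraph{Other settings.}
Several recent analyses work under different hypotheses, such as a Polyak--{\L}ojasiewicz condition \cite{paul}, a vanishing bias \cite{song}, or denoisers that are exact gradient or proximal maps \cite{hurault}.

\paragraph{What is simplified.}
We follow the outline of \cite{bolte}, but bound the \emph{length} travelled before the gradient becomes small, instead of the time. This can be done one step at a time on the iterates themselves, and the same inequality also controls the oscillation of $f$. Blocks of iterations, interpolation, invariant sets and the intermediate bound on $\limsup\|\nabla f(X_k)\|$ are then not needed, and the bias need not be small. The separate devices are classical. Bounding length by descent goes back to {\L}ojasiewicz; see \cite{absil} for discrete methods. Crossing and excursion arguments for non-monotone methods appear in \cite{nurminskii,bertsekas}, and attraction to nearly stationary sets under persistent errors is studied in \cite{solodov}. Shifting the iterates by the tail of the noise series is a standard device.

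\section{PnP-SGD: analysis and convergence}\label{sec:main}

\subsection{Analysis of the objective}

The assumption on the likelihood is that of \cite{laumont}.

\begin{assumption}\label{H1}
For each $y$, the function $p(y|\cdot)$ is positive and bounded on $\R^d$, and its logarithm is real-analytic with Lipschitz gradient.
\end{assumption}

We first collect the standard properties of $f$. Formula \eqref{eq:bias} is a form of Tweedie's identity \cite{efron}.

\begin{proposition}\label{prop:f}
Assume \textup{H\ref{H1}} and let $\alpha,\eps>0$. Then $f$ is real-analytic, $\sS_\eps\neq\emptyset$, and
\begin{equation}\label{eq:bias}
b_\eps+\nabla f=(\alpha/\eps)(D_\eps-D^\star_\eps).
\end{equation}
\end{proposition}

\begin{proof}
The kernel $G_\eps$ extends to an entire function on $\mathbb C^d$, with
\[
|G_\eps(z-u)|\leq(2\pi\eps)^{-d/2}\exp\big[\|\operatorname{Im}z\|^2/(2\eps)\big]\qquad\text{for all }u\in\R^d .
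\]
Hence the integral defining $p_\eps$ is entire and may be differentiated under the integral sign. It is positive on $\R^d$, so $f$ is real-analytic. Differentiation gives $\eps\nabla p_\eps(x)=p_\eps(x)(D_\eps^\star(x)-x)$, and \eqref{eq:bias} follows. By dominated convergence $p_\eps$ vanishes at infinity. So does the positive function $e^{-f}=p(y|\cdot)p_\eps^\alpha$, which therefore has a maximiser.
\end{proof}

Analyticity enters only through two inequalities of {\L}ojasiewicz \cite{loja}, valid for every real-analytic $f:\R^d\to\R$.
\begin{itemize}
\item[(\L1)] For each $a\in\R^d$ there are $c,r>0$ such that $|f(x)-f(a)|\leq c\|\nabla f(x)\|^{1+r}$ for all $x$ in a neighbourhood of $a$ \cite[Proposition~6.8]{bm}.
\item[(\L2)] If $\sQ$ is a compact subanalytic set containing a zero of $\nabla f$, there are $c,r>0$ such that $d(x,\sQ\cap\{\nabla f=0\})\leq c\|\nabla f(x)\|^{r}$ for all $x\in\sQ$ \cite[Theorem~6.4 and Remark~6.5]{bm}.
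\end{itemize}
Sets defined by finitely many analytic equations and inequalities, such as balls and boxes, are subanalytic.

\subsection{Convergence of the iterates}

The next proposition contains all of the dynamics. In it, $f$ is any continuously differentiable function.

\begin{proposition}\label{prop:key}
Let $f\in\mathrm C^1(\R^d,\R)$, let $\sK$ be compact and let $t>0$. Let $\delta_k\geq0$ satisfy $\delta_k\to0$ and $\sum_k\delta_k=+\infty$. Suppose that $x_{k+1}=x_k+\delta_k(v_k+z_k)$, that the series $\sum_k\delta_kz_k$ converges, and that for all large $k$
\[
x_k\in\sK,\qquad \|v_k+\nabla f(x_k)\|\leq t .
\]
Then $\sN=\{x\in\sK:\|\nabla f(x)\|\leq2t\}$ is nonempty and
\[
\limsup_{k\to\infty}d(x_k,\sN)\leq\Leb(f(\sN))/t .
\]
\end{proposition}

\begin{proof}
Put $w_k=x_k+\sum_{j\geq k}\delta_jz_j$, $u_k=f(w_k)$ and $g_k=\nabla f(x_k)$. Then $w_k-x_k\to0$ and $w_{k+1}-w_k=\delta_kv_k$, and the sequences $(v_k)$ and $(u_k)$ are bounded. By the mean value theorem and the uniform continuity of $f$ and $\nabla f$ on bounded sets,
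\begin{equation}\label{eq:mvt}
u_k-f(x_k)\to0,\qquad u_{k+1}-u_k=\delta_k\big(\langle g_k,v_k\rangle+o(1)\big)\to0 .
\end{equation}
If $k$ is large and $x_k\notin\sN$, then
\[
2\langle g_k,v_k\rangle=\|g_k+v_k\|^2-\|g_k\|^2-\|v_k\|^2\leq-3t^2-\|v_k\|^2\leq-2t^2-2t\|v_k\| .
\]
Therefore
\begin{equation}\label{eq:descent}
u_k-u_{k+1}\geq t\|w_{k+1}-w_k\|+\delta_kt^2/2\qquad\text{for all large $k$ with $x_k\notin\sN$.}
\end{equation}

Since $(u_k)$ is bounded and $\sum_k\delta_k=+\infty$, \eqref{eq:descent} forces $x_k\in\sN$ infinitely often. Let $k'$ be the first index $\geq k$ with $x_{k'}\in\sN$. For large $k$, summing \eqref{eq:descent} from $k$ to $k'-1$ gives $t\|w_k-w_{k'}\|\leq u_k-u_{k'}$. As $w_k-x_k\to0$, we obtain
\begin{equation}\label{eq:osc}
t\limsup_{k\to\infty}d(x_k,\sN)\leq\limsup_{k\to\infty}u_k-\liminf_{k\to\infty}u_k .
\end{equation}

Now let $\liminf u_k<s<\limsup u_k$. There are infinitely many $k$ with $u_k\leq s<u_{k+1}$. By \eqref{eq:descent}, all but finitely many of them have $x_k\in\sN$, and by \eqref{eq:mvt}, $f(x_k)\to s$ along them. So $s$ belongs to the compact set $f(\sN)$. The right-hand side of \eqref{eq:osc} is therefore at most $\Leb(f(\sN))$.
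\end{proof}

We return to the objective \eqref{eq:f}. The assumption on the denoiser is again that of \cite{laumont}.

\begin{assumption}\label{H2}
There are $\eps_0>0$, $\mathtt L\geq0$ and $\Mt:[0,+\infty)\to[0,+\infty)$ such that, for all $\eps\in(0,\eps_0]$ and $R\geq0$, the map $D_\eps$ is $\mathtt L$-Lipschitz and $\|D_\eps-D_\eps^\star\|\leq\Mt(R)$ on $\cB(0,R)$.
\end{assumption}

Part (b) below is \cite[Proposition~3]{laumont}. Part (a) is its uniform version.

\begin{proposition}\label{prop:main}
Assume \textup{H\ref{H1}} and \textup{H\ref{H2}}. Let $\alpha>0$, $\eps\in(0,\eps_0]$, $\sum_k\delta_k=+\infty$ and $\sum_k\delta_k^2<+\infty$. Let $\sK\subset\cB(0,R)$ be compact, let $(X_k)$ follow \eqref{eq:sgd} from any $X_0\in\R^d$, and let $\sA_{\eps,\sK}$ be the event that $X_k\in\sK$ for all large $k$.
\begin{enumerate}
\item[\textup{(a)}] Let $\sQ\supset\sK$ be a compact subanalytic set meeting $\sS_\eps$, for instance any large enough closed ball. There are $C\geq0$ and $r\in(0,1)$, depending only on $f$, $\alpha/\eps$ and $\sQ$, such that almost surely on $\sA_{\eps,\sK}$
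\[
\limsup_{k\to\infty}d(X_k,\sS_\eps)\leq\limsup_{k\to\infty}d(X_k,\sS_{\eps,\sQ})\leq C\,\Mt(R)^r .
\]
\item[\textup{(b)}] If $\sS_{\eps,\sK}\neq\emptyset$, there are deterministic constants $C_{\eps,\sK}\geq0$ and $r_{\eps,\sK}\in(0,1)$ such that almost surely on $\sA_{\eps,\sK}$
\[
\limsup_{k\to\infty}d(X_k,\sS_{\eps,\sK})\leq C_{\eps,\sK}\,\Mt(R)^{r_{\eps,\sK}} .
\]
If $\sK$ is subanalytic, they depend only on $f$, $\alpha/\eps$ and $\sK$. Otherwise $C_{\eps,\sK}$ may also depend on $\Mt(R)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Cover $\sQ$ by finitely many of the neighbourhoods in (\L1), attached to points $a_1,\dots,a_n$. Since $\nabla f$ is bounded on $\sQ$, the exponents in (\L1) and (\L2) can be lowered at the cost of larger constants. So there are $c>0$ and $r\in(0,1)$ such that for all $x\in\sQ$
\begin{equation}\label{eq:loja}
\min_{1\leq i\leq n}|f(x)-f(a_i)|\leq c\|\nabla f(x)\|^{1+r},\qquad d(x,\sS_{\eps,\sQ})\leq c\|\nabla f(x)\|^r .
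\end{equation}

The series $\sum_k\delta_kZ_{k+1}$ converges almost surely, because its terms are independent and centred with summable variances. Fix an outcome in $\sA_{\eps,\sK}$ for which it converges, and any $t>\alpha\Mt(R)/\eps$. By \eqref{eq:bias} and H\ref{H2}, Proposition~\ref{prop:key} applies with $x_k=X_k$, $v_k=b_\eps(X_k)$ and $z_k=Z_{k+1}$. By \eqref{eq:loja}, the set $f(\sN)$ is covered by $n$ intervals of length $2c(2t)^{1+r}$, and every point of $\sN$ is within $c(2t)^r$ of $\sS_{\eps,\sQ}$. Hence
\[
\limsup_{k\to\infty}d(X_k,\sS_{\eps,\sQ})\leq\frac{2nc(2t)^{1+r}}{t}+c(2t)^r=(4n+1)\,c\,(2t)^r .
\]
Letting $t$ decrease to $\alpha\Mt(R)/\eps$ proves (a) with $C=(4n+1)c(2\alpha/\eps)^r$.

(b) If $\sK$ is subanalytic, take $\sQ=\sK$ in (a). Otherwise apply (a) with a large ball and set $r_{\eps,\sK}=r$. If $\Mt(R)=0$, every cluster point of $(X_k)$ lies in $\sS_\eps$ and in $\sK$, so $d(X_k,\sS_{\eps,\sK})\to0$. If $\Mt(R)>0$, the constant $C_{\eps,\sK}=\operatorname{diam}(\sK)/\Mt(R)^r$ suffices.
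\end{proof}

In the last case the quantitative information is carried by (a). It places the cluster points in $\{x\in\sK:d(x,\sS_\eps)\leq C\Mt(R)^r\}$, and these compact sets decrease to $\sS_{\eps,\sK}$ as $\Mt(R)\to0$. Section~\ref{sec:K} shows that, for irregular $\sK$, no uniform power rate for the distance to $\sS_{\eps,\sK}$ exists in general.

\paragraph{Scope of the argument.}
The Lipschitz conditions in H\ref{H1} and H\ref{H2} were not used. If the stationary points in $\sQ$ have invertible Hessians, Taylor's formula gives \eqref{eq:loja} with $r=1$, and the bound is linear in $\Mt(R)$. If $Z_k=0$, the condition $\sum_k\delta_k^2<+\infty$ can be weakened to $\delta_k\to0$. Finally, the brevity does not come from the Gaussian noise. The Kushner--Clark condition assumed in \cite{tadic} is equivalent to the noise being of the form $z_k+o(1)$ with $\sum_k\delta_kz_k$ convergent \cite{wang}. The term $o(1)$ can be absorbed in $v_k$, since $t$ is taken strictly larger than the bias.

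\section{Study of examples}\label{sec:examples}

This section shows that each qualification in Proposition~\ref{prop:main} is needed. We write $W_k=Z_1+\dots+Z_k$, with $W_0=0$. For the prior $p=\mathcal N(0,\operatorname{Id})$ we have $D^\star_\eps(x)=x/(1+\eps)$, so the exact denoisers satisfy H\ref{H2} with $\Mt=0$.

\subsection{The weight and the null set}

Take $d=1$, $\eps=1$, $p=\mathcal N(0,1)$, $y|x\sim\mathcal N(x,1)$ and the exact denoiser. Then $b_\eps(x)=y-\lambda x$ with $\lambda=1+\alpha/2$. With $\delta_k=1/(\lambda(k+1))$, induction gives
\[
X_k=(y+W_k/k)/\lambda\qquad(k\geq1).
\]
The almost sure limit is $y/\lambda$. For $y\neq0$ and $\alpha\neq1$ it differs from $2y/3$, the only stationary point of $p_\eps(\cdot|y)$. So the weight $\alpha$ in \eqref{eq:f} cannot be omitted. On the canonical probability space, the outcome $Z_1=Z_2=\dots=1$ gives a bounded trajectory with the non-stationary limit $(y+1)/\lambda$. So a null set must be excluded.

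\subsection{The compact set}\label{sec:K}

A denoiser error proportional to $\|\nabla f(a)\|$ is enough to make a point $a$ the limit of the algorithm.

\begin{proposition}\label{prop:limit}
Assume \textup{H\ref{H1}} and that the exact denoisers satisfy \textup{H\ref{H2}}. Let $\alpha>0$, $\eps\in(0,\eps_0]$, let $a$ be an interior point of $\sK$, and let $m>(\eps/\alpha)\|\nabla f(a)\|$. There are denoisers satisfying \textup{H\ref{H2}} with $\Mt\equiv m$, and step-sizes as in Proposition~\ref{prop:main}, such that with positive probability the sequence \eqref{eq:sgd} started at $a$ stays in $\sK$ and converges to $a$.
\end{proposition}

\begin{proof}
Let $h(x)=(\eps/\alpha)(\nabla f(x)+a-x)$. Choose $\rho>0$ such that $\cB(a,2\rho)\subset\sK$ and $\|h\|\leq m$ on this ball. Let $\chi:\R^d\to[0,1]$ be Lipschitz, equal to $1$ on $\cB(a,\rho)$ and to $0$ outside $\cB(a,2\rho)$. Set $D_\eps=D^\star_\eps+\chi h$, and keep the exact denoiser at the other noise levels. Then H\ref{H2} holds with $\Mt\equiv m$, and \eqref{eq:bias} gives $b_\eps(x)=a-x$ on $\cB(a,\rho)$.

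By the strong law of large numbers, $\sup_k\|W_k\|/(k+\ell)\to0$ almost surely as $\ell\to\infty$. Fix $\ell\geq1$ such that this supremum is at most $\rho$ with positive probability, and take $\delta_k=1/(k+\ell+1)$. On that event, induction gives $X_k=a+W_k/(k+\ell)\in\cB(a,\rho)$, and this tends to $a$ almost surely.
\end{proof}

Taking for $\sK$ a small ball around a non-stationary point shows that $\sA_{\eps,\sK}$ can have positive probability while $\sS_{\eps,\sK}$ is empty. Nonemptiness must therefore be assumed in (b).

Next, suppose that (b) holds with constants depending only on the model and $\sK$. In the setting of Proposition~\ref{prop:limit}, it follows that
\begin{equation}\label{eq:nec}
d(a,\sS_{\eps,\sK})\leq C_{\eps,\sK}\big((\eps/\alpha)\|\nabla f(a)\|\big)^{r_{\eps,\sK}}\qquad\text{for every interior point $a$ of $\sK$.}
\end{equation}
An inequality of type (\L2) is thus necessary for a uniform bound.

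It can fail when $\sK$ is not subanalytic. Take $d=2$, $\alpha=\eps=1$, $p=\mathcal N(0,\operatorname{Id})$ and
\[
y|x\sim\mathcal N\big(\sqrt2\,e^{(1-\|x\|^2)/8},\,1\big),
\]
which satisfies H\ref{H1}. For $y=0$ we find $\nabla f(x)=\frac12\big(1-e^{(1-\|x\|^2)/4}\big)x$, so $\sS_\eps$ consists of the origin and the unit circle. Let
\[
a_j=(1+e^{-j})\big(\cos(1/j),\sin(1/j)\big),\qquad \sK=\{(1,0)\}\cup\bigcup_{j\geq1}\cB(a_j,e^{-j}/2).
\]
This set is compact and $\sS_{\eps,\sK}=\{(1,0)\}$. We have $d(a_j,\sS_{\eps,\sK})\geq\sin(1/j)$, whereas $\|\nabla f(a_j)\|=O(e^{-j})$. Hence \eqref{eq:nec} fails for every choice of constants.

\begin{thebibliography}{99}

\bibitem{absil} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16(2), 531--547 (2005).

\bibitem{bertsekas} D. P. Bertsekas, J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.} 10(3), 627--642 (2000).

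\bibitem{bm} E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42 (1988).

\bibitem{bolte} J. Bolte, T. Le, \'E. Moulines, E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517. Numbering follows the version dated May 1, 2024.

\bibitem{efron} B. Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106(496), 1602--1614 (2011).

\bibitem{hurault} S. Hurault. Convergent Plug-and-Play image restoration with annealed noise levels. arXiv:2609.32393 (2026).

\bibitem{laumont} R. Laumont, V. De Bortoli, A. Almansa, J. Delon, A. Durmus, M. Pereyra. On Maximum-a-Posteriori estimation with Plug \& Play priors and stochastic gradient descent. arXiv:2201.06133 (2022); \emph{J. Math. Imaging Vis.} 65 (2023). Numbering and comments refer to the arXiv version.

\bibitem{loja} S. {\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES lecture notes (1965).

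\bibitem{nurminskii} E. A. Nurminskii. Convergence conditions for nonlinear programming algorithms. \emph{Cybernetics} 8, 959--962 (1972).

\bibitem{paul} A. K. Paul, K. Shenoy, A. D. Mahindrakar. Stochastic recursive inclusions under biased perturbations: an input-to-state stability perspective. arXiv:2601.11462 (2026).

\bibitem{ramaswamy} A. Ramaswamy, S. Bhatnagar. Analysis of gradient descent methods with non-diminishing, bounded errors. arXiv:1604.00151 (2016).

\bibitem{solodov} M. V. Solodov, S. K. Zavriev. Error stability properties of generalized gradient-type algorithms. \emph{J. Optim. Theory Appl.} 98(3), 663--680 (1998).

\bibitem{song} B. Song, S. Weissmann, M. Staudigl, A. Iannelli. Biased stochastic gradient descent under local geometry, with application to data-driven LQR. arXiv:2602.18933 (2026).

\bibitem{tadic} V. B. Tadi\'c, A. Doucet. Asymptotic bias of stochastic gradient search. \emph{Ann. Appl. Probab.} 27(6), 3255--3304 (2017). Numbering follows arXiv:1709.00291.

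\bibitem{wang} I.-J. Wang, E. K. P. Chong, S. R. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. \emph{Adv. Appl. Probab.} 28(3), 784--801 (1996).

\end{thebibliography}

\end{document}
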